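# A delayed phase transition for the Oja process using all past observations, and application to streaming PCA in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnez and Skiredj proposed to update the Oja process with the empirical covariance matrix of all the observations received so far, and proved its convergence in fixed dimension. We determine how many observations this process needs to catch up with batch PCA in the Gaussian spiked model, when the dimension $p$ tends to infinity. The transition is sharp. It occurs when the spectral gap, accumulated over time with the step sizes $a_k$ as weights, reaches $\frac12\log(1/a_p)$. For $a_k=ak^{-\alpha}$, $0<\alpha<1$, the process therefore attains the Baik–Ben Arous–Péché threshold and the accuracy of batch PCA after a delay of $C(p^{2+\alpha}\log p)^{1/3}=o(p)$ observations, with $C$ explicit. The classical Oja process needs order $p\log p$ observations. Steps of order $(\log k)/k$ are critical and give a discontinuous transition at an explicit larger threshold.

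*AMS 2020 subject classifications:* Primary 62L20; Secondary 60B20, 62H25.

*Keywords:* Data Stream, Phase Transition, Principal Component Analysis, Spiked Covariance Model, Stochastic Approximation.

## 1. Introduction

When observations arrive one at a time, a principal component analysis (PCA) can be kept up to date by a recursive process that makes one small correction per observation. In fixed dimension, one asks whether such a process converges. When the dimension is comparable to the sample size, batch PCA is itself inconsistent, and the question becomes how long the process takes to do as well as batch PCA. We answer this question for the process of Monnez and Skiredj [13, Subsection 3.2], which uses all past observations at every step.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb R^p$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We put $x_+=\max(x,0)$, and $x\asymp y$ means that $cy\le x\le Cy$ for positive constants $c,C$. Limits are taken as $p\to\infty$, and limits of random variables are in probability.

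The process of Oja [14] is

$$X_{k+1}=\frac{(I+a_kB_k)X_k}{\|(I+a_kB_k)X_k\|}.\tag{1}$$

In its classical form, $B_k=Z_kZ_k^\top$, where $Z_k$ is the latest observation. Monnez and Skiredj take instead the running covariance matrix, which for centered data and the identity metric is

$$B_k=\frac1k\sum_{j=1}^kZ_jZ_j^\top.\tag{2}$$

This costs $O(p^2)$ memory and $O(p^2)$ operations per observation. They prove almost sure convergence for fixed $p$, without a rate. In their experiments, which go up to $p=500$, the process generally needs far fewer observations than the classical one.

Suppose that the data are Gaussian with covariance $I+\theta VV^\top$, where $\|V\|=1$. Let $U_n$ be a unit eigenvector of (2) for its largest eigenvalue, that is, the output of batch PCA. When $n/p\to t$, the gap between the two largest eigenvalues of $B_n$ and the squared overlap $\langle U_n,V\rangle^2$ converge respectively to

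$$g(t)=\frac{(\theta\sqrt t-1)_+^2}{\theta t},\qquad \rho(t)=\frac{(\theta^2t-1)_+}{\theta^2t+\theta}.\tag{3}$$

Both become positive at $t_c=\theta^{-2}$. This is the Baik–Ben Arous–Péché (BBP) transition [2, 7, 15].

For the classical process, error bounds matching batch bounds up to constants and logarithms are given in [1, 11], and exact dynamics from an informative starting point in [17]. From a random starting point the logarithm cannot be removed [3, 10]. The sharpest result is due to Dey [10]: with a constant step $a/p$, $a<2\theta$, the overlap first becomes positive at $n\sim p\log p/(a(2\theta-a))$. These analyses use the independence of the matrices $B_k$ and do not apply to (2). We know of no high-dimensional threshold for the process (1)–(2).

Section 2 states the main theorem and Section 3 applies it to the usual step sizes. Section 4 concludes, and Section 5 contains the proofs.

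We show that the process is governed by the *accumulated gap*

$$\Gamma_n=\sum_{k=1}^na_k\,g(k/p).\tag{4}$$

The analogy with a randomly initialized power method suggests a transition at $\Gamma_n=\frac12\log p$. In general this is wrong: the transition is at $\Gamma_n=\frac12\log(1/a_p)$. Before the BBP threshold the process is asymptotically orthogonal to $V$, but it has already placed a non-vanishing share of its mass on about $1/a_p$ eigenvectors at the top of the spectrum. The informative eigenvector emerges from among these.

## 2. Theorem on the transition

Our assumptions are the following.

(H1) $Z_1,Z_2,\ldots$ are i.i.d. with law $\mathcal N(0,\Sigma)$, $\Sigma=I+\theta VV^\top$, where $\theta>0$ is fixed and $V$ is a unit vector of $\mathbb R^p$.

(H2) $X_1$ is uniform on the unit sphere and independent of the data, and $(X_k)$ is defined by (1)–(2) with deterministic steps $a_k\ge0$, which may depend on $p$.

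(H3) $pa_p\to\infty$; $a_p\le p^{-\varepsilon}$ for some fixed $\varepsilon\in(0,1)$ and all large $p$; and $a_k\asymp a_p$ uniformly when $k/p$ stays in a compact subset of $(0,\infty)$.

Assumption H3 covers $a_k=ak^{-\alpha}$ for $0<\alpha<1$, and $a_k=a(\log k)/k$. The steps $a/k$ are treated separately in Proposition 4.

**Theorem 1.** *Assume H1, H2 and H3. Let $n=n(p)=O(p)$ be such that*

$$\frac{2\Gamma_n}{\log(1/a_p)}\longrightarrow\gamma\in[0,\infty].$$

(i) *If $\gamma<1$, then $\langle X_n,V\rangle\to0$. If moreover $\gamma>0$, then*

$$\langle X_n,U_n\rangle^2=a_p^{\,1-\gamma+o_P(1)},\qquad \frac{\langle X_n,V\rangle^2}{\rho(n/p)}\longrightarrow0.$$

(ii) *If $\gamma>1$, then*

$$\langle X_n,U_n\rangle^2\longrightarrow1,\qquad \frac{\langle X_n,V\rangle^2}{\rho(n/p)}\longrightarrow1.$$

The theorem allows $n/p\to t_c$, in which case both the gap and $\rho(n/p)$ tend to zero. The accuracy in (ii) is the best possible: when $V$ is uniform on the sphere, $U_n$ maximizes the posterior mean of the squared overlap (Lemma 6).

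The phenomenon is a delayed bifurcation. Logarithmic delays are known for noisy one-dimensional equations (Berglund and Gentz [4]), and escape from a trap by means of noise is classical in stochastic approximation (Brandière and Duflo [9]). Here the unstable direction detaches from a spectrum with no limiting gap, and the noise level depends on the position of $X_k$ in that spectrum. Controlling this position is the main part of the proof.

## 3. Application to streaming PCA

### 3.1. Steps decreasing as a power

**Corollary 2.** *Assume H1 and H2, with $a_k=ak^{-\alpha}$, $a>0$, $0<\alpha<1$. Put*

$$\Delta_p=\left(\frac{6\alpha}{a\,\theta^{5+2\alpha}}\;p^{2+\alpha}\log p\right)^{1/3},$$

*and let $n=O(p)$ satisfy $(n-p/\theta^2)/\Delta_p\to x\in(0,\infty]$.*

(i) *If $x<1$, then $\langle X_n,U_n\rangle^2=p^{-\alpha(1-x^3)+o_P(1)}$.*

(ii) *If $x>1$, then $\langle X_n,U_n\rangle^2\to1$ and $\langle X_n,V\rangle^2/\rho(n/p)\to1$.*

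Since $\Delta_p=o(p)$, the process has the same limiting overlap as batch PCA for every value of $\lim n/p$, with steps that depend on neither $p$ nor $\theta$. This includes the range $1/2<\alpha<1$ allowed in [13]. As $\alpha$ decreases to $0$, the exponent of the delay decreases to $2/3$, which is the exponent of the width of the BBP transition itself [7].

### 3.2. Critical and subcritical steps

**Corollary 3.** *Assume H1, H2 and H3.*

(i) *The convergence $\langle X_{\lfloor tp\rfloor},V\rangle^2\to\rho(t)$ holds for every $t>t_c$ if and only if $pa_p/\log p\to\infty$.*

(ii) *Let $a_k=a(\log k)/k$, and let $u_*>1$ be the solution of*

$$\log u+4u^{-1/2}-u^{-1}-3=\frac1{2a\theta}.$$

*Then $\langle X_{\lfloor tp\rfloor},V\rangle^2$ tends to $0$ if $t<u_*t_c$, and to $\rho(t)$ if $t>u_*t_c$.*

In (ii) the limiting overlap has a jump, whereas that of batch PCA is continuous. For steps of order $1/k$, such as those in the experiments of [13], a linear sample size is no longer sufficient.

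**Proposition 4.** *Assume H1 and H2, with $a_k\le a/k$. For any $n=n(p)\ge pt_c$,*

$$\langle X_n,V\rangle^2=O_P\big(p^{-1}(n/p)^{2a\theta}\big).$$

*A non-vanishing overlap thus requires $n$ at least of order $p^{1+1/(2a\theta)}$.*

### 3.3. Unknown expectation

In [13] the expectation is unknown, and $B_k$ is centered at the running mean $\overline Z_k$. All our results hold in this case too. Indeed, $kB_k=\sum_{j<k}\widetilde Z_j\widetilde Z_j^\top$, where the Helmert variables $\widetilde Z_j=\sqrt{j/(j+1)}\,(Z_{j+1}-\overline Z_j)$ are i.i.d. $\mathcal N(0,\Sigma)$. Hence $(X_{k+1})$ is a process of the form (1)–(2) with steps $ka_{k+1}/(k+1)$. Under H3 this changes $\Gamma_n$ by $O(a_p)$.

## 4. Conclusion

Reusing past observations changes the order of the sample size needed by the Oja process. For the steps covered by H3, one matrix–vector product per observation reproduces batch PCA down to the BBP threshold exactly when the steps are of larger order than $(\log k)/k$. The remaining delay is given, with its constant, by the equation $2\Gamma_n=\log(1/a_p)$.

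The proofs are limited to Gaussian data, one spike and the identity metric. They do not cover steps of order one, and they do not give the law of the overlap at $\gamma=1$.

## 5. Proofs

**Notation.** Put $h=a_p$, $b=(ph)^{-1/3}$ and $N=pb$. The process will be localized within distance $b^2$ of the spectral edge, and $N$ steps will be the natural unit of time. Under H3,

$$b\to0,\qquad N\ge p^{2/3},\qquad pb^3=\frac1h,\qquad hb^2=\frac1N,\qquad \frac1{pb^2}=hb=\sqrt{\frac hN}.\tag{5}$$

The index $k$ runs from $k_0=\lceil pt_c/2\rceil$ to a fixed multiple of $p$. Put

$$t_k=k/p,\quad s_k=t_k-t_c,\quad \sigma_k=s_k/b,\quad e_k=(1+\sqrt{t_k})^2,\quad d_k=t_kg(t_k)\asymp(s_k)_+^2.$$

Let $H_k=t_kB_k$, $h_k=a_k/t_k\asymp h$ and $M_k=I+a_kB_k=I+h_kH_k$. Then $H_{k+1}=H_k+\xi\xi^\top/p$ with $\xi=Z_{k+1}$. When $\sigma_k\ge1$,

$$h_kd_k=a_kg(t_k)\asymp\sigma_k^2/N,\qquad\Gamma_k\asymp\sigma_k^3.\tag{6}$$

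Omitting the index $k$, we write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $H_k$, and $u_1=U_k,u_2,\ldots,u_p$ for corresponding orthonormal eigenvectors.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-K})$ for every $K$. Constants $c,C$ may change from line to line. All constants and all terms $o(1)$ are deterministic and uniform in $k$. We fix $\delta=\varepsilon/10$ and $\ell=p^\delta$, so that $\ell^3\sqrt h\to0$ and $b\gg p^{\delta-1/3}$.

By rotation invariance, the laws of the overlaps do not depend on $V$. We may therefore take $V$ uniform on the sphere and independent of $X_1$. Define

$$T_k=\sigma(X_1,Z_1,\ldots,Z_k),\qquad E_k=E[\,\cdot\mid T_k],\qquad P_k=E_k[VV^\top].$$

The vector $X_{k+1}$ is $T_k$-measurable, and $E_k[\xi\xi^\top]=I+\theta P_k$. Given $T_k$ and $V$, the vector $\xi$ is centered Gaussian with covariance between $I$ and $(1+\theta)I$. By the Hanson–Wright inequality [16, Theorem 6.2.1], any $T_k$-measurable symmetric matrix $A$ satisfies

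$$|\xi^\top A\xi-\operatorname{tr}A|\le\ell\|A\|_F\quad\text{w.o.p., conditionally on }T_k.\tag{7}$$

We write $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$. The proof of Theorem 1 uses four lemmas, the first of which collects known results.

**Lemma 5.** *Let $\eta\in[p^{\delta-2/3},1]$ be deterministic and $z=e_k+\eta$. The following hold w.o.p.*

(a) $|\lambda_1-e_k-d_k|\le p^{\delta/2}\big(p^{-2/3}+\sqrt{(s_k)_+/p}\,\big)$ *and* $\lambda_2\le e_k+p^{\delta/2-2/3}$.

(b) *If $s_k\ge p^{\delta-1/3}$, then* $|\langle U_k,V\rangle^2-\rho(t_k)|\le p^{\delta/2}(ps_k)^{-1/2}=o(\rho(t_k))$.

(c) *With constants independent of $\eta$,*

$$\frac1p\sum_{i\ge2}\frac1{z-\lambda_i}=\frac1{1+\sqrt{t_k}}+O(\sqrt\eta),\qquad \frac1p\sum_{i\ge2}\frac1{(z-\lambda_i)^j}\asymp\eta^{3/2-j},\quad j\in\{2,4\}.$$

*Proof.* Parts (a) and (b) are Theorems 2.3 and 2.11 of [7], for one spike and in our normalization.

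For (c), write $H_k=\Sigma^{1/2}WW^\top\Sigma^{1/2}/p$ with $W$ standard Gaussian, and let $H^0=WW^\top/p$. By [6, Theorems 2.5 and 2.10 and the accompanying remarks], two properties hold w.o.p. First, $\|H^0\|\le e_k+\eta/4$. Second, on the disc $|\zeta-z|\le\eta/2$, the function $p^{-1}\operatorname{tr}(\zeta-H^0)^{-1}$ differs from its Marchenko–Pastur counterpart by at most $p^{(\delta-1)/2}\eta^{-1/4}=o(\sqrt\eta)$.

That counterpart equals $1/(1+\sqrt{t_k})$ at $e_k$, where the Marchenko–Pastur density vanishes like a square root. Together with Cauchy's formula, this gives the stated estimates for $p^{-1}\operatorname{tr}(z-H^0)^{-j}$, $j\in\{1,2,4\}$.

Finally, $W^\top\Sigma W-W^\top W$ is non-negative of rank one, so the spectra of $H_k$ and $H^0$ interlace. Passing to the sums in (c) therefore costs $O(\eta^{-j}/p)=o(\eta^{3/2-j})$. □

Under H3, part (a) gives $\lambda_1=e_k+d_k+o(b^2+d_k)$ and $\lambda_2\le e_k+o(b^2)$.

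**Lemma 6.**

(a) *$P_k$ commutes with $H_k$, and $P_kU_k=\|P_k\|U_k$. Given $T_k$, the law of $\xi$ is invariant under the reflection $I-2U_kU_k^\top$.*

(b) *If $s_k\ge p^{\delta-1/3}$, then w.o.p. $\|P_k\|=(1+o(1))\rho(t_k)\asymp s_k$.*

(c) *If $s_k\le-p^{\delta-1/3}$, then w.o.p. $\|P_k\|\le C/(ps_k^2)$.*

(d) *Let $m\le n$ be any positive integers, and put $Y_m=X_m$, $Y_{k+1}=M_kY_k$. Then*

$$E_m\Big[\langle Y_n,P_nY_n\rangle\prod_{k=m}^{n-1}\|M_k\|^{-2}\Big]\le\|P_m\|.\tag{8}$$

*Proof.* (a) Put $\beta=\theta/(1+\theta)$. In the basis $(u_i)$, the conditional law of $V$ is the Bingham law [5], with density proportional to $\exp(\frac12\beta p\sum_i\lambda_iv_i^2)$ on the sphere. It is invariant under changes of sign of the coordinates. Hence $P_k$ is diagonal in this basis, and the law of $\xi$ has the stated symmetry. Exchanging coordinates $1$ and $i$ shows that $v_1^2-v_i^2$ has non-negative mean.

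(b) We have $\|P_k\|=E_k\langle U_k,V\rangle^2$. By Markov's inequality, the conditional probability that Lemma 5(b) fails is w.o.p. at most $1/p$.

(c) Put $s=|s_k|$ and $z=e_k+c_0s^2$, where $c_0>0$ is a small constant. W.o.p., $z-\lambda_1\ge c_0s^2/2$. The Bingham law is then the law of independent centered Gaussian variables $W_i$, with variances $1/(\beta p(z-\lambda_i))$, conditioned on $\sum_iW_i^2=1$.

Let $Q=\sum_{i\ge2}W_i^2$, the data being fixed. Since $1/(1+\sqrt{t_c})=\beta$, Lemma 5(c) gives, for $c_0$ small enough,

$$EQ\ge1+cs,\qquad\operatorname{Var}Q\le C/(ps)=o(s^2).$$

A sum of independent gamma variables is self-decomposable, hence unimodal [18]. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [12]. The density $f_Q$ of $Q$ is therefore non-decreasing on $[0,1]$.

Conditioning on $W_1^2+Q=1$ multiplies the density of $W_1^2$ by a multiple of the non-increasing function $w\mapsto f_Q(1-w)$, and so lowers its mean. Thus $\|P_k\|\le1/(\beta p(z-\lambda_1))\le C/(ps^2)$.

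(d) The sequence $(P_k)$ is a martingale, and $Y_{k+1}$ is $T_k$-measurable. As $P_k$ is non-negative and commutes with $M_k$,

$$E_k\langle Y_{k+1},P_{k+1}Y_{k+1}\rangle=\langle Y_k,M_kP_kM_kY_k\rangle\le\|M_k\|^2\langle Y_k,P_kY_k\rangle.$$

Iteration gives (8). □

The next lemma shows that the process keeps pace with the spectral edge. Its mechanism is that a new observation redistributes mass between eigenvectors, as in the eigenvector flow of Bourgade and Yau [8]. Define

$$z_k=\begin{cases}e_k+2b^2&\text{if }d_k\le b^2,\\ e_k+b^2/2&\text{if }d_k>b^2,\end{cases}\qquad G_k=(z_k-H_k)^{-1},\qquad F_k(x)=b^8\|G_k^2x\|^2.$$

Thus $F_k(x)$ measures the mass of $x$ near the edge. The definition of $z_k$ changes once, so as to avoid the largest eigenvalue. We call *exceptional* the index $k$ such that $d_k\le b^2<d_{k+1}$.

Let $\mathcal S_k\in T_k$ be the event on which Lemma 5(a), (c) and Lemma 6(b), (c) hold at time $k$, for the finitely many values of $\eta$ used below. Put $D_0=\sqrt{t_k}/(1+\sqrt{t_k})$. On $\mathcal S_k$,

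$$\begin{gathered}\|G_k\|\le4b^{-2},\qquad\|G_k^{-1}\|\le C,\qquad p^{-1}\operatorname{tr}G_k=1-D_0+O(b),\\ \operatorname{tr}G_k^j\asymp b^{-2j}/h\quad(j=2,4),\qquad P_kG_k\succeq-(C/b)I.\end{gathered}\tag{9}$$

For the last bound, note that $P_kG_k$ can be negative only in the direction $U_k$, and only if $d_k>b^2$. In that case $\lambda_1-z_k\ge d_k/3$ and $\|P_k\|\le Cs_k\le Cd_k/b$.

**Lemma 7.** *On $\mathcal S_k$, there is an event $\mathcal E_k\in T_{k+1}$, holding w.o.p. conditionally on $T_k$, such that*

$$E_k\Big[\frac1{F_{k+1}(M_kX_k)};\ \mathcal E_k\cap\mathcal S_{k+1}\Big]\le\frac{1+C/N}{(1+h_kz_k)^2F_k(X_k)}.$$

*At the exceptional index, $1+C/N$ is to be replaced by $C$.*

*Proof.* Put $x=X_{k+1}$, $z=z_k+e_{k+1}-e_k$, $G=(z-H_k)^{-1}$ and $G'=(z-H_{k+1})^{-1}$. If $k$ is not exceptional, then $G'=G_{k+1}$. If it is, then on $\mathcal S_{k+1}$ both $z$ and $z_{k+1}$ are at distance at least $b^2/4$ from the spectrum of $H_{k+1}$, and $\|G'^2x\|\asymp\|G_{k+1}^2x\|$. It is therefore enough to work with $G'$.

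Since $z-z_k=1/(pD_0)+O(p^{-2})=o(b^2)$, the matrix $G$ also satisfies (9). Define

$$w=\frac{G^2x}{\|G^2x\|},\qquad v=G^{-1}w,\qquad r=\frac{\|v\|}{b^2}.$$

Then $c\le r\le Cb^{-2}$, so that $r/N=O(h)$. The ratio to be estimated is the product of the three factors (10), (11) and (12) below.

**Step 1: multiplication by $M_k$.** We have $G_k^2M_k=(1+h_kz_k)G_k^2-h_kG_k$. The matrices $M_k$ and $GG_k^{-1}$ commute with $G$ and equal $I+o(1)$. Hence $\|G_kX_k\|\le2b^2r\|G_k^2X_k\|$, and

$$\frac{(1+h_kz_k)^2F_k(X_k)}{F_k(M_kX_k)}\le(1-Chb^2r)^{-2}\le1+\frac{Cr}N.\tag{10}$$

**Step 2: displacement of the edge.** Put $\omega=4\langle w,Gw\rangle/(pD_0)=O(hb)$. By Taylor expansion and (5),

$$\frac{\|G_k^2x\|^2}{\|G^2x\|^2}=\big\langle w,(I-(z-z_k)G)^{-4}w\big\rangle=1+\omega+O(1/N).\tag{11}$$

**Step 3: the new observation.** Put $D=1-\xi^\top G\xi/p$. Let $\mathcal E_k$ be the event on which

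$$|D-D_0|\le Cb,\qquad\|G\xi\|^2\asymp b^{-4}/h,\qquad\|G^2\xi\|^2\asymp b^{-8}/h,$$

and $|\langle\xi,f\rangle|\le\ell\|f\|$ for $f\in\{v,w,Gw,G^2w\}$. It holds w.o.p. by (7), (9) and $\ell\sqrt h\to0$.

The Sherman–Morrison formula $G'=G+G\xi\xi^\top G/(pD)$ gives $G'^2x/\|G^2x\|=w+q$, where

$$q=\frac{\langle\xi,v\rangle}{pD}\Big(G^2\xi+\frac{\|G\xi\|^2}{pD}\,G\xi\Big)+\frac{\langle\xi,w\rangle}{pD}\,G\xi.$$

With $A=2\langle w,q\rangle$, the third factor is

$$\Lambda=\frac{\|G^2x\|^2}{\|G'^2x\|^2}=\frac1{1+A+\|q\|^2}.\tag{12}$$

Put $\chi=\langle\xi,v\rangle/\|v\|$. On $\mathcal E_k$, the second vector in the parentheses is smaller than the first by a factor $O(b)$. By (5) we obtain, on $\mathcal E_k$,

$$\|q\|^2\ge\frac{cr^2\chi^2-C\langle\xi,w\rangle^2}N,\qquad|A|\le C\ell^2\sqrt{h/N}\,(1+r|\chi|).\tag{13}$$

Suppose first that $r^2>N$. Then (13) gives $1+A+\|q\|^2\ge1-o(1)+c\chi^2$, so $E_k[\Lambda;\mathcal E_k]\le1-c$. The factors (10) and (11) are at most $1+o(1)$, and the lemma follows.

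Suppose now that $r^2\le N$. Then $A=o(1)$ on $\mathcal E_k$, and

$$\Lambda\le1-A+2A^2-c\min(\|q\|^2,1).$$

Compare $A$ with

$$A_0=\frac2{pD_0}\big(\langle\xi,v\rangle\langle\xi,G^2w\rangle+\langle\xi,w\rangle\langle\xi,Gw\rangle\big).$$

Gaussian moment bounds, the definition of $\mathcal E_k$ and (13) give

$$E_k[|A-A_0|;\mathcal E_k]\le\frac{Cr}N,\qquad E_k[A^2;\mathcal E_k]\le\frac{Chr^2}N,\qquad E_k[\min(\|q\|^2,1);\mathcal E_k]\ge\frac{cr^2-C}N.$$

Since $P_k$ commutes with $G$, the last bound in (9) gives

$$E_kA_0=\frac4{pD_0}\langle w,(I+\theta P_k)Gw\rangle\ge\omega-\frac CN.$$

The complement of $\mathcal E_k$ contributes negligibly to this mean, by the Cauchy–Schwarz inequality. As $r\ge c$ and $h\to0$, we obtain

$$E_k[\Lambda;\mathcal E_k]\le1-\omega+(Cr-cr^2)/N.$$

Multiply this by (10) and (11), using $1+u\le e^u$. The terms $\omega$ cancel, and the product is at most $\exp((Cr-cr^2)/N)\le1+C/N$. □

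The last lemma describes the noise received by the coordinate along the first eigenvector.

**Lemma 8.** *Suppose $\sigma_k\ge1$, and put*

$$y=\langle X_{k+1},U_k\rangle,\qquad R=\sum_{i\ge2}\frac{u_iu_i^\top}{\lambda_1-\lambda_i},\qquad\nu=\|RX_{k+1}\|.$$

*On $\mathcal S_k$ we have $\nu\le C/d_k$, and there is an event $\mathcal E_k'\in T_{k+1}$, holding w.o.p. conditionally on $T_k$, on which*

$$\langle X_{k+1},U_{k+1}\rangle^2=\frac{(y+\zeta)^2}{1+\pi},\qquad0\le\pi\le\frac{C\langle\xi,U_k\rangle^2}N=o(1),\qquad|\zeta|\le\frac{C\ell^2\nu}p.$$

*Moreover, $E_k[\zeta^2;\mathcal E_k']\asymp\nu^2/p^2$. Applying the reflection $I-2U_kU_k^\top$ to $\xi$ preserves $\mathcal E_k'$ and $\pi$, and changes the sign of $\zeta$.*

*Proof.* Write $x=X_{k+1}$. Since $\lambda_1\ge e_k+cb^2$, Lemma 5 gives $\|R\|\le C/d_k$, $\operatorname{tr}R\le(1-c)p$ and $\operatorname{tr}R^2\le Cp/b$. Let $\mathcal E_k'$ be the event on which

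$$|\langle\xi,U_k\rangle|\le\ell,\qquad\xi^\top R\xi\le(1-c/2)p,\qquad\|R\xi\|^2\le Cp/b,$$

and $|\langle\xi,R^jx\rangle|\le j\ell\|R^jx\|$ for all $j\ge1$. It holds w.o.p. by (7) and Gaussian tail bounds.

Let $\lambda_1+\mu$ be the largest eigenvalue of $H_{k+1}$, so that $\mu>0$ almost surely. Put $R'=R(I+\mu R)^{-1}$ and $D=1-\xi^\top R'\xi/p$. On $\mathcal E_k'$ we have $D\in[c/2,1]$. The eigenvalue equation for a rank-one update gives $\mu=\langle\xi,U_k\rangle^2/(pD)$, and shows that $U_{k+1}$ is proportional to

$$U_k+\frac{\langle\xi,U_k\rangle}{pD}R'\xi.$$

The stated identity thus holds with

$$\zeta=\frac{\langle\xi,U_k\rangle\langle x,R'\xi\rangle}{pD},\qquad\pi=\frac{\langle\xi,U_k\rangle^2\|R'\xi\|^2}{p^2D^2}.$$

The reflection preserves $\mu$, $D$ and $R'\xi$, which proves the symmetry assertions. The bound on $\pi$ follows from $\|R'\xi\|\le\|R\xi\|$.

Finally, $\mu\|R\|\le C\ell^2h$. Expanding $R'$ in powers of $\mu$ gives

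$$\langle x,R'\xi\rangle=\langle Rx,\xi\rangle+O(\ell^3h\nu)=\langle Rx,\xi\rangle+o(\nu).$$

The bounds on $\zeta$ follow, because $E_k[\langle\xi,U_k\rangle^2\langle Rx,\xi\rangle^2]\asymp\nu^2$. □

**Proof of Theorem 1.** We first show that the process reaches the spectral edge (Step 1), and deduce the upper bound on the overlap (Step 2). We then show that the noise brings $\langle X_k,U_k\rangle^2$ to the level $h^{1+o(1)}$ (Step 3), from which it grows at the rate given by the gap (Step 4).

Let $\Omega_k\in T_k$ be the intersection of the events $\mathcal S_j$ for $k_0\le j\le k$ and of the events $\mathcal E_j,\mathcal E_j'$, where defined, for $k_0\le j<k$. It holds w.o.p. Put

$$y_k=|\langle X_k,U_k\rangle|,\qquad L=\log\log p,\qquad m=\lfloor p(t_c-b)\rfloor,$$

and define the stopping time

$$\tau=\inf\{k:\ \sigma_k\ge1,\ y_k^2\ge hL^2\sigma_k^{-6}\}.$$

**Step 1: localization at the edge.** Let $\Psi_k=1/F_k(X_k)$. We prove that

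$$E[\Psi_k;\ \Omega_k,\ \tau\ge k]\le C\qquad\text{for }k\ge m.\tag{14}$$

Work on $\Omega_k\cap\{\tau>k\}$, and put $x_i=\langle X_k,u_i\rangle$. We have $x_1^2(\lambda_1-z_k)_+\le Cb^2$. This follows from Lemma 5(a) if $\sigma_k<1$, and from the definition of $\tau$ otherwise. Consequently

$$\frac{\|M_kX_k\|^2}{(1+h_kz_k)^2}=\sum_ix_i^2\Big(1-\frac{h_k(z_k-\lambda_i)}{1+h_kz_k}\Big)^2\le1+\frac CN-ch\sum_ix_i^2|z_k-\lambda_i|.$$

Jensen's inequality for $u\mapsto u^{-4}$ shows that the last sum is at least $b^2\Psi_k^{1/4}$. Since $\Psi_{k+1}=\|M_kX_k\|^2/F_{k+1}(M_kX_k)$, Lemma 7 yields

$$E_k[\Psi_{k+1};\Omega_{k+1}]\le\Psi_k\Big(1+\frac{C-c\Psi_k^{1/4}}N\Big)\le\Big(1-\frac1N\Big)\Psi_k+\frac CN,$$

with an additional constant factor at the exceptional index.

On $\Omega_{k_0}$ we have $\Psi_{k_0}\le Cb^{-8}$. Moreover $(m-k_0)/N\ge c/b$, and $b^{-8}e^{-c/b}\to0$. Iteration proves (14).

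**Step 2: upper bound.** Suppose $\gamma<1$. By Lemma 6(c), $\|P_m\|\le Chb$ w.o.p. If $n<m$, then $E\langle X_n,V\rangle^2\le E\|P_m\|\to0$.

Let now $n\ge m$, and define $Y_k$ as in Lemma 6(d), so that $X_k=Y_k/\|Y_k\|$. Since $\tau>m$ and $F_k$ is homogeneous, (14) and Lemma 7 give

$$E[1/F_n(Y_n);\Omega_n]\le Ce^{C(n-m)/N}\prod_{k=m}^{n-1}(1+h_kz_k)^{-2}.$$

On $\Omega_n$ we have $F_n(Y_n)\le C\|Y_n\|^2$, and

$$\frac{\|M_k\|}{1+h_kz_k}\le\exp\big(h_k(\lambda_1-z_k)_+\big)\le\exp\big((1+o(1))h_kd_k\big).$$

Combining these bounds with (8) and Markov's inequality, we obtain

$$\langle X_n,P_nX_n\rangle=O_P(hb)\exp\big((2+o(1))\Gamma_n+C(n-m)/N\big).$$

By (6), $(n-m)/N\le C(1+\Gamma_n^{1/3})=o(\log p)$. Since $\log(1/h)\asymp\log p$,

$$E_n\langle X_n,V\rangle^2=\langle X_n,P_nX_n\rangle=O_P\big(b\,h^{1-\gamma-o(1)}\big).\tag{15}$$

In particular, $\langle X_n,V\rangle\to0$.

If $\gamma>0$, then $\sigma_n\to\infty$, and w.o.p. $\|P_n\|\sim\rho(t_n)\ge b$. Hence (15) gives $\langle X_n,V\rangle^2/\rho(t_n)\to0$. By Lemma 6(a), $\langle X_n,P_nX_n\rangle\ge\|P_n\|y_n^2$. Therefore $y_n^2=O_P(h^{1-\gamma-o(1)})$.

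**Step 3: escape.** From now on $\gamma\in(0,\infty]$, so that $\sigma_n\ge c(\log p)^{1/3}\gg L$. Let $m_1$ and $m_2$ be the first indices at which $\sigma_k\ge L$ and $\sigma_k\ge2L$ respectively. We prove that $\Pr(\tau>m_2)\to0$.

Let $y$ be as in Lemma 8. For $\sigma_k\ge1$, on $\mathcal S_k$,

$$y^{-2}-1\le\Big(\frac{1+h_k\lambda_2}{1+h_k\lambda_1}\Big)^2(y_k^{-2}-1)\le e^{-(2-o(1))h_kd_k}(y_k^{-2}-1).\tag{16}$$

Let $m_1\le k<m_2$, and work on $\Omega_k\cap\{\tau>k\}$. There $y_k^2\le hL^{-4}$, so (6) and (16) give $y^2\ge(1+cL^2/N)y_k^2$.

For $i\ge2$ we have $\lambda_1-\lambda_i\le CL^2(z_k-\lambda_i)$ and $z_k-\lambda_i\ge b^2/4$. The coordinates of $X_{k+1}$ and $X_k$ in the basis $(u_i)$ differ by factors $1+O(h)$. With $x_i=\langle X_k,u_i\rangle$, it follows that

$$\frac{\nu^2}{p^2}\ge\frac{cb^4}{p^2L^4}\sum_{i\ge2}\frac{x_i^2}{(z_k-\lambda_i)^4}\ge\frac{ch}{NL^4}\big(F_k(X_k)-Cy_k^2\big).$$

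In Lemma 8, the term linear in $\zeta$ has mean zero by symmetry. Since $L\to\infty$,

$$E_ky_{k+1}^2\ge\Big(1-\frac CN\Big)y^2+\frac{c\nu^2}{p^2}\ge y_k^2+\frac{ch}{NL^4}F_k(X_k).\tag{17}$$

On $\mathcal E_k'$ we also have $y_{k+1}\le2y_k+C\ell^2\sqrt{h/N}\le3\sqrt h\,L^{-2}$.

Thus the telescoping sum of $y_{k+1}^2-y_k^2$ over $m_1\le k<\min(\tau,m_2)$ is at most $9hL^{-4}$ on $\Omega_{m_2}$. The increments are bounded, so the complements of the events $\Omega_k$ contribute negligibly to its expectation. By (17),

$$\sum_{k=m_1}^{m_2-1}E[F_k(X_k);\ \Omega_k,\ \tau>k]\le CN.$$

By (14) and the Cauchy–Schwarz inequality, each term is at least $c\Pr(\Omega_{m_2},\tau>m_2)^2$. The number of terms is equivalent to $LN$. Hence $\Pr(\tau>m_2)=O(L^{-1/2})$.

**Step 4: growth.** Put $J_k=y_k^{-2}-1$ and

$$\tau'=\inf\{k\ge\tau:\ y_k^2<hL\sigma_k^{-6}\}.$$

On $\Omega_k\cap\{\tau\le k<\tau'\}$ we have $y^2\ge y_k^2\ge hL\sigma_k^{-6}$ and $\nu\le C/(b\sigma_k)^2$. Therefore

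$$\frac{\nu^2}{p^2y^2}\le\frac{C\sigma_k^2}{NL}\le\frac{Ch_kd_k}L\le Ch,$$

and $\zeta/y=o(1)$ on $\mathcal E_k'$. For small $u$, the average of $(1+u)^{-2}$ and $(1-u)^{-2}$ is at most $1+4u^2$. The symmetry in Lemma 8 then gives

$$E_k[J_{k+1};\Omega_{k+1}]\le y^{-2}-1+f_ky^{-2},\qquad f_k=\frac CN+\frac{Ch_kd_k}L.$$

With (16), this becomes

$$E_k[J_{k+1};\Omega_{k+1}]\le\kappa_kJ_k+f_k,\qquad\kappa_k=\exp\big(f_k-(2-o(1))h_kd_k\big).\tag{18}$$

We first show that $\tau'>n$ with probability tending to one. By (6), we always have $\kappa_k\le e^{C/N}$, and $\kappa_k\le1$ once $\sigma_k$ exceeds a constant. Over the indices with $\sigma_k\ge1$,

$$\prod_k\max(\kappa_k,1)\le C,\qquad\sum_kf_k\sigma_k^{-6}\le C.$$

Put $\Xi_k=\sigma_k^{-6}J_k\mathbf 1_{\Omega_k}$, so that $\Xi_\tau\le1/(hL^2)$. Since $\sigma_k$ increases, (18) and optional stopping give

$$E[\Xi_{\min(\tau',n)};\ \tau\le m_2]\le C/(hL^2).$$

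On $\Omega_n\cap\{\tau'\le n\}$ we have $\Xi_{\tau'}\ge1/(hL)-1$. Hence $\Pr(\Omega_n,\tau\le m_2,\tau'\le n)\le C/L$.

For $k\ge m_2$, let $\mathcal A_k=\Omega_k\cap\{\tau\le m_2,\ \tau'>k\}$. These events decrease, and by Step 3 and the last bound, $\Pr(\mathcal A_n)\to1$. On $\mathcal A_{m_2}$ we have $J_{m_2}\le CL^5/h$. For $k\ge m_2$, (6) gives $f_k\le Ch_kd_k/L$. Thus $\kappa_k=e^{-(2-o(1))h_kd_k}$ and $f_k\le C(1-\kappa_k)/L$.

Iterating (18), and using $\Gamma_{m_2}=O(L^3)=o(\Gamma_n)$, we find

$$E[J_n;\mathcal A_n]\le\frac{CL^5}h\,e^{-(2-o(1))\Gamma_n}+\frac CL.\tag{19}$$

**Step 5: conclusion.** If $0<\gamma<1$, (19) gives $y_n^{-2}=O_P(h^{\gamma-1-o(1)})$. Together with Step 2, this proves (i).

If $\gamma>1$, the right side of (19) tends to $0$, so $y_n\to1$. Write $X_n=\pm y_nU_n+X^\perp$, with $X^\perp$ orthogonal to $U_n$. By Lemma 6(b),

$$E_n\langle X^\perp,V\rangle^2\le(1-y_n^2)\|P_n\|=o_P(\rho(t_n)).$$

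With Lemma 5(b), this proves (ii). □

**Proof of Corollary 2.** As $s\downarrow0$, $g(t_c+s)\sim\theta^5s^2/4$. For finite $x$ we have $s_n\to0$, and hence

$$\Gamma_n\sim\frac{a\,\theta^{5+2\alpha}}{12}\,p^{1-\alpha}s_n^3\sim\frac{\alpha x^3}2\log p.$$

Since $\log(1/a_p)\sim\alpha\log p$, Theorem 1 applies with $\gamma=x^3$. If $x=\infty$, then $\gamma=\infty$ by monotonicity of $\Gamma_n$. □

**Proof of Corollary 3.** (i) Under H3, $\log(1/h)\asymp\log p$. For fixed $t>t_c$ we have $\Gamma_{\lfloor tp\rfloor}\asymp ph$. Thus $\gamma=\infty$ if $ph/\log p\to\infty$.

Otherwise, $ph/\log p$ is bounded along a subsequence. For $t_c<t\le2t_c$ and $p$ large, $\Gamma_{\lfloor tp\rfloor}\le Cph(t-t_c)^3$, with $C$ independent of $t$. Choose $t$ close enough to $t_c$. Then $\gamma<1$ along a further subsequence, on which the overlap tends to $0\ne\rho(t)$.

(ii) Here $\log(1/h)\sim\log p$. With $u=\theta^2t>1$, a Riemann sum gives

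$$\gamma=2a\theta\int_1^u(1-s^{-1/2})^2\,\frac{ds}s=2a\theta\big(\log u+4u^{-1/2}-u^{-1}-3\big).$$

This increases from $0$ to $\infty$ and equals $1$ at $u_*$. For $u\le1$ we have $\gamma=0$. □

**Proof of Proposition 4.** Lemmas 5 and 6 do not use H3 and hold for any small fixed $\delta>0$. Apply (8) with $m=k_0$, for which $\|P_m\|\le C/p$ w.o.p. We have $\|Y_n\|\ge\prod_{k=m}^{n-1}(1+a_k\lambda_{\min}(B_k))$, and the extreme eigenvalues of $B_k$ differ by at most $\theta+2\|B_k-\Sigma\|$. Hence

$$E_n\langle X_n,V\rangle^2=O_P(1/p)\,\exp\Big(2\sum_{k=k_0}^{n-1}\frac ak\big(\theta+2\|B_k-\Sigma\|\big)\Big).$$

For $k\ge k_0$, $E\|B_k-\Sigma\|\le C\sqrt{p/k}$ [16, Theorem 4.7.1]. Thus $\sum_{k\ge k_0}\|B_k-\Sigma\|/k=O_P(1)$, and the exponential is $O_P((n/p)^{2a\theta})$. □

## References

[1] Z. Allen-Zhu, Y. Li, First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate, FOCS (2017), arXiv:1607.07837.

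[2] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Annals of Probability 33 (2005) 1643–1697.

[3] G. Ben Arous, R. Gheissari, A. Jagannath, Online stochastic gradient descent on non-convex losses from high-dimensional inference, Journal of Machine Learning Research 22 (106) (2021) 1–51.

[4] N. Berglund, B. Gentz, Pathwise description of dynamic pitchfork bifurcations with additive noise, Probability Theory and Related Fields 122 (2002) 341–388.

[5] C. Bingham, An antipodally symmetric distribution on the sphere, Annals of Statistics 2 (1974) 1201–1225.

[6] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, Electronic Journal of Probability 19 (2014), arXiv:1308.5729.

[7] A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin, On the principal components of sample covariance matrices, Probability Theory and Related Fields 164 (2016) 459–552, arXiv:1404.0788.

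[8] P. Bourgade, H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, Communications in Mathematical Physics 350 (2017) 231–278.

[9] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges ?, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 32 (1996) 395–427.

[10] A. Dey, The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$, arXiv:2607.23914 (2026).

[11] P. Jain, C. Jin, S.M. Kakade, P. Netrapalli, A. Sidford, Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm, COLT (2016), arXiv:1602.06929.

[12] N.L. Johnson, C.A. Rogers, The moment problem for unimodal distributions, Annals of Mathematical Statistics 22 (1951) 433–439.

[13] J.-M. Monnez, A. Skiredj, Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods, Journal of Multivariate Analysis 182 (2021) 104694.

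[14] E. Oja, J. Karhunen, On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix, Journal of Mathematical Analysis and Applications 106 (1985) 69–84.

[15] D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, Statistica Sinica 17 (2007) 1617–1642.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[17] C. Wang, Y.M. Lu, Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions, arXiv:1609.02191 (2016).

[18] M. Yamazato, Unimodality of infinitely divisible distribution functions of class L, Annals of Probability 6 (1978) 523–531.
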